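\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathsf G}\newcommand{\Hs}{\mathsf H}\newcommand{\D}{\mathsf D}
\newcommand{\I}{\mathsf I}\newcommand{\F}{\mathsf F}\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\bd}{\bm d}\newcommand{\be}{\bm e}\newcommand{\bp}{\bm p}
\newcommand{\bh}{\bm h}\newcommand{\bq}{\bm q}\newcommand{\bxi}{\bm\xi}
\newcommand{\eu}{\mathrm e}\newcommand{\zer}{\mathsf{zer}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[itemize]{leftmargin=*}

\begin{document}
\title{Sharp Worst-Case Rates for Regularization by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
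\maketitle

\begin{abstract}
We give an optimal algorithm for regularization by denoising (RED). RED seeks a zero of $\G=\nabla g+\tau(\I-\D)$, where $g$ is convex and $L$-smooth and the denoiser $\D$ is nonexpansive. From initial distance $R$, Liu, Sun and Kamilov obtained a residual $\|\G\|\le(L+2\tau)R/\sqrt t$ in $t$ iterations, and Halpern's iteration gives $(L+2\tau)R/(t+1)$. Under the same assumptions, our single-loop method achieves
\[
\|\G\|\le\Big(\sqrt{2\tau/t}+8\sqrt{L+2\tau}\,/\,t\Big)^2R .
\]
Among deterministic methods, the order $\tau/t+L/t^2$ is optimal, and so is the constant in the leading term $2\tau R/t$. A variant is optimal in the number of denoiser calls and in the number of gradient calls at the same time. We also find the exact leading term of the worst-case rate of the original iteration.
\end{abstract}

\section{Introduction}

Image reconstruction must balance agreement with the measurements against prior knowledge of the image. \emph{Regularization by denoising (RED)}~\cite{romano,reehorst} supplies the prior through a denoiser $\D$, and defines the reconstruction as a zero of $\G=\nabla g+\tau(\I-\D)$, where $g$ measures data misfit. A learned denoiser is rarely a gradient, so progress is measured by the residual $\|\G\|$. In their work on multispectral imaging, Liu, Sun and Kamilov~\cite[Theorem~1]{lsk} analyzed the iteration
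\begin{equation}\label{eq:gm}
\bx^{k+1}=\bx^k-\gamma\G(\bx^k),
\end{equation}
which is their \emph{MS-RED} algorithm without momentum. For convex $L$-smooth $g$, nonexpansive $\D$, and $\gamma\le1/\ell$ with $\ell:=L+2\tau$, they proved
\begin{equation}\label{eq:old}
\|\G(\bx^{t-1})\|^2\le \ell R_0^2/(\gamma t),
\end{equation}
where $R_0$ bounds the distance from $\bx^0$ to every zero.

Their proof uses only that $\G$ is $(1/\ell)$-cocoercive, and that property has since been fully exploited. For $\gamma=1/\ell$, the tight bound for~\eqref{eq:gm} over cocoercive operators is asymptotically $1/\eu$ times~\eqref{eq:old}~\cite{liederthesis,guyang}. Halpern's iteration~\cite{lieder,kim} and its dual~\cite{yoon} attain $\|\G\|\le\ell R/(t+1)$, where $R$ is the distance to the nearest zero, and this is exactly optimal for that class~\cite{parkryu}. However, $\nabla g$ is also a gradient, and gradients can be made small at the rate $LR/t^2$~\cite{ogmg,loz,lemni}. For the sum of a gradient and a monotone operator, mixed rates are known for the gap function~\cite{clo}, also with separate counts for the two oracles~\cite{lanouyang,kovalev}. They are known for strongly monotone problems as well~\cite{nod}. Applying the latter after regularization bounds the residual with an extra logarithmic factor. Accumulative regularization~\cite{loz,jlz} is a general multistage device for removing such factors, but it does not give sharp constants.

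In this paper we determine the minimax residual under the assumptions of~\cite{lsk}, including its leading constant. Our algorithm, \emph{dual-anchored RED (DA-RED)}, uses one gradient and one denoiser call per iteration and has no restarts. Its leading term $2\tau R/t$ does not involve $L$, and cannot be improved even when $g=0$. The gain over Halpern's bound is of order $\min\{t,\ell/\tau\}$. We then reduce the gradient calls to their own optimal order while keeping the denoiser calls within a factor $1+\delta$ of the lower bound. Finally, we replace~\eqref{eq:old} by a sharp bound for~\eqref{eq:gm} itself. To our knowledge, neither leading constant was known for this class.

\section{Proposed Method}
\subsection{Inverse Problem Formulation}

An image $\bx\in\R^n$ is observed through noisy measurements $\bm b\approx\bm A\bx$. A typical data-fidelity term is $g(\bx)=\frac12\|\bm A\bx-\bm b\|^2$, although we do not require $g$ to be quadratic. Given $\tau>0$ and $\D:\R^n\to\R^n$, we set
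\[
\Hs:=\tau(\I-\D),\qquad \G:=\nabla g+\Hs,
\]
and look for $\bu$ with small Euclidean norm $\|\G(\bu)\|$. An algorithm may evaluate $\nabla g$ and $\D$ at points of its choice. No proximal map is available.

\subsection{Dual-Anchored Regularization by Denoising}

Algorithm~\ref{alg} couples two known mechanisms. The pair $(\bz^k,\bw^k)$ is a discretization of the dual-anchor flow of Yoon, Kim, Suh and Ryu~\cite{yoon}, whose Lyapunov function we adapt. The pair $(\bx^k,\by^k)$ performs Nesterov-type averaging~\cite{tseng} on the gradient alone, as in~\cite{clo}. The new ingredient is the coupling: both are driven by one weight sequence, chosen so that the anchoring step pays exactly for the discretization errors of $\nabla g$ and $\Hs$.

\begin{algorithm}[ht]
\caption{DA-RED}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\bx^0$ and $\rho>0$. Set $\bz^0=\bx^0$, $\bw^0=\bm0$, $\Lambda_0=\rho/2$, $k=0$.
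\While{$\Lambda_k<\ell$}
\State $B_k\gets\Lambda_k-\Lambda_0$, and let $\lambda_k>0$ solve $\tau\lambda_k+L\lambda_k^2/(B_k+\lambda_k)=\Lambda_k^2$\label{line:weight}
\State $\Lambda_{k+1}\gets\Lambda_k+\lambda_k$,\quad $\theta_k\gets\lambda_k/(B_k+\lambda_k)$
\State $\by^k\gets(1-\theta_k)\bx^k+\theta_k\bz^k$
\State $\bw^{k+1}\gets\bw^k+(\lambda_k/\Lambda_{k+1})\big(\nabla g(\by^k)+\Hs(\bz^k)-\bw^k\big)$
\State $\bz^{k+1}\gets\bz^k-(\bw^{k+1}-\bw^k)/\Lambda_k$
\State $\bx^{k+1}\gets(1-\theta_k)\bx^k+\theta_k\bz^{k+1}$,\quad $k\gets k+1$
\EndWhile
\State \textbf{return} $\bu=\bz^k-(\G(\bz^k)-\bw^k)/\Lambda_k$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:weight} is a scalar quadratic equation. Its left side increases from $0$ to $\infty$ with $\lambda_k$, so the positive root is unique.

\subsection{Convergence Analysis}

We keep the assumptions of~\cite{lsk}, except that the solution set may be unbounded.

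\begin{assumption}\label{as1}
The set $\zer(\G)$ of zeros of $\G$ is nonempty. We write $R$ for its distance from $\bx^0$.
\end{assumption}
\begin{assumption}\label{as2}
The function $g$ is convex and $\nabla g$ is $L$-Lipschitz, with $L>0$.
\end{assumption}
\begin{assumption}\label{as3}
The denoiser $\D$ is nonexpansive.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as1}--\ref{as3}, the output of DA-RED satisfies
\begin{equation}\label{eq:cert}
\|\G(\bu)\|^2\le\rho\ip{\G(\bu)}{\bx^0-\bu}\qquad\text{and}\qquad\|\G(\bu)\|\le\rho R .
\end{equation}
Each of $\nabla g$ and $\D$ is called once if $\rho\ge2\ell$, and otherwise at most
\begin{equation}\label{eq:count}
\frac{2\tau}{\rho}+\pi\sqrt{\frac{2L}{\rho}}+\ln\frac{2\ell}{\rho}+2
\end{equation}
times. In particular, for every $t\ge1$, the choice $\rho=(\sqrt{2\tau/t}+8\sqrt\ell/t)^2$ uses at most $t$ calls of each kind and gives
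\begin{equation}\label{eq:rate}
\|\G(\bu)\|\le\bigg(\sqrt{\frac{2\tau}{t}}+\frac{8\sqrt{L+2\tau}}{t}\bigg)^2R .
\end{equation}
\end{theorem}

The two oracles may have very different costs. The next result lets each one pay only for its own term in~\eqref{eq:count}.

\begin{theorem}\label{thm:sep}
For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Given $L,\tau,\rho>0$, a deterministic method finds $\bu$ with $\|\G(\bu)\|\le\rho R$, under Assumptions~\ref{as1}--\ref{as3}, using at most
\[
(1+\delta)\frac{2\tau}{\rho}+C_\delta\ \text{ calls to }\D\qquad\text{and}\qquad C_\delta\Big(1+\sqrt{L/\rho}\Big)\ \text{ calls to }\nabla g .
\]
\end{theorem}

Both theorems are optimal, by the following known lower bounds of Park and Ryu~\cite{parkryu} and, up to the constant, Nemirovsky~\cite{nem}. Section~\ref{sec:ex} includes short proofs.

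\begin{proposition}\label{prop:low}
Let $n\ge2N+2$. A deterministic method limited to $N$ calls to $\D$ has $\|\G(\bu)\|\ge2\tau R/(N+1)$ on some instance. One limited to $N$ calls to $\nabla g$ has $\|\G(\bu)\|\ge LR/(4(N+1)^2)$ on some instance. In both cases the other oracle may be used freely, the zero is unique, and $R>0$.
\end{proposition}

Thus the dimension-free deterministic minimax value of $\|\G(\bu)\|/R$, with $t$ calls of each kind, is $\Theta(\tau/t+L/t^2)$ with absolute constants. For fixed $L$ and $\tau$ it equals $2\tau/t+O(t^{-3/2})$.

The order of~\eqref{eq:rate} persists for \emph{pseudocontractive} denoisers, that is, those for which $\I-\D$ is monotone. They may be expansive.

\begin{proposition}\label{prop:pseudo}
Replace Assumption~\ref{as3} by the condition that $\Hs$ is monotone and $M$-Lipschitz. For every $t\ge1$, an extragradient version of DA-RED attains $\|\G(\bu)\|\le(\sqrt{2M/t}+8\sqrt{L+M}/t)^2R$ with at most $t$ calls to $\nabla g$ and $2t$ calls to $\D$.
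\end{proposition}

We finally return to the unmodified iteration~\eqref{eq:gm}. For fixed $L,\tau,\gamma$, let $W_t$ be the supremum of $\|\G(\bx^t)\|^2/R^2$ over all dimensions and all instances satisfying Assumptions~\ref{as1}--\ref{as3} with $R>0$.

\begin{theorem}\label{thm:gm}
(a) If $0<\gamma\le1/\ell$, then for all $t\ge1$,
\[
W_t\le\frac1{1-\gamma\tau}\Big(\frac{\tau}{\gamma t}+\frac1{\gamma^2t^2}\Big).
\]
For $t\ge1/(\gamma\ell)$ this is tight up to an absolute constant.

(b) If $0<\gamma<2/\ell$, then, with an implied constant depending only on $L,\tau,\gamma$,
\[
W_t=\frac{\tau}{\eu\,\gamma(1-\gamma\tau)\,t}+O(t^{-3/2}).
\]
\end{theorem}

At $\gamma=1/\ell$, part (b) is asymptotically smaller than~\eqref{eq:old} by the factor $\eu(1+L/\tau)$. It is smaller than the tight cocoercive bound of~\cite{liederthesis,guyang} by the factor $1+L/\tau$. The upper bounds are proved in Section~\ref{sec:proof}.

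\section{Worst-Case Examples}\label{sec:ex}

This section proves Proposition~\ref{prop:low} and the lower bounds in Theorem~\ref{thm:gm}. For the proposition, let $\bx^0=\bm0$ and $m=N+1$. Pad the method so that it makes exactly $N$ queries to the limited oracle, and regard its output as query $m$. After query $j$, choose a unit vector $\be_j$ orthogonal to $\be_1,\dots,\be_{j-1}$ and to the first $j$ queries. This is possible since $n\ge2m$. Write $x_i=\ip{\bx}{\be_i}$. In the first two examples, the answer to query $j\le N$ depends only on the query and on $\be_1,\dots,\be_j$. The construction is therefore consistent, and the output has $u_m=0$.

\begin{itemize}
\item \emph{Few denoiser calls.} Let $g=0$ and $\D(\bx)=(1-x_m)\be_1+\sum_{i<m}x_i\be_{i+1}$. The unique zero is $\frac12\sum_i\be_i$, so $R=\sqrt m/2$. Since $\ip{\sum_i\be_i}{\G(\bu)}=\tau(2u_m-1)=-\tau$, we get $\|\G(\bu)\|\ge\tau/\sqrt m=2\tau R/m$.

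\item \emph{Few gradient calls.} Let $\D=\I$ and $\nabla g(\bx)=\frac L4(\bm T\bx-\be_1)$, where $\bm T=2\I-\sum_{i<m}(\be_i\be_{i+1}^{\mathsf T}+\be_{i+1}\be_i^{\mathsf T})$ satisfies $0\prec\bm T\preceq4\I$. The zero is $\sum_i(1-\frac i{m+1})\be_i$, so $R\le\sqrt m$. The vector $\by=\sum_ii\be_i$ has $\bm T\by=(m+1)\be_m$, whence $\ip{\by}{\G(\bu)}=-L/4$. Thus $\|\G(\bu)\|\ge L/(4m^{3/2})\ge LR/(4m^2)$.

\item \emph{Rotation,} as in~\cite{guyang}. Let $\alpha=\gamma\tau<1$, let $g=0$, and let $\D$ rotate $\R^2$ by an angle $\vartheta$. Each step of~\eqref{eq:gm} multiplies $\|\bx\|^2$ by $1-\alpha(1-\alpha)(2-2\cos\vartheta)$. If $4\alpha(1-\alpha)(t+1)\ge1$, we can make this factor $t/(t+1)$. Since $\|\G(\bx)\|^2=\tau^2(2-2\cos\vartheta)\|\bx\|^2$, this gives
\[
W_t\ge\frac{\tau}{\eu\,\gamma(1-\alpha)(t+1)} .
\]
This proves the lower bound in Theorem~\ref{thm:gm}(b), and tightness in (a) when $\alpha t\ge1$.

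\item \emph{Scalar problem.} Let $t\ge1/(\gamma\ell)$ and $\mu=1/(\gamma(t+1))\le\ell$. Take $\nabla g=(\mu L/\ell)\I$ and $\D=(1-2\mu/\ell)\I$. Then $\G=\mu\I$ and $W_t\ge\mu^2/\eu^2$. This proves tightness in (a) when $\alpha t<1$.
\end{itemize}

\section{Conclusion}

Treating the data-fidelity term as a gradient removes its Lipschitz constant from the leading term of the optimal RED rate. DA-RED attains that term with the same oracle cost per iteration as MS-RED. Unlike Halpern's iteration, it needs the budget or the ratio $\rho$ in advance. Its lower-order constants are not optimized: Halpern's bound can be smaller for moderate $t$, and the method of~\cite{lemni} has a better constant for pure minimization. The exact minimax value at finite $t$ remains open.

\section{Proofs of the Theorems}\label{sec:proof}

We use the following standard facts~\cite{bc}. An operator $\F$ is $c$-cocoercive if $\ip{\F\bx-\F\by}{\bx-\by}\ge c\|\F\bx-\F\by\|^2$ for all $\bx,\by$. The operators $\nabla g$, $\Hs$ and $\G$ are cocoercive with constants $1/L$, $1/(2\tau)$ and $1/\ell$. In particular, $\G$ is monotone and $\ell$-Lipschitz. Moreover,
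\begin{equation}\label{eq:breg}
\tfrac1{2L}\|\nabla g(\bx)-\nabla g(\by)\|^2\le g(\bx)-g(\by)-\ip{\nabla g(\by)}{\bx-\by}\le\tfrac L2\|\bx-\by\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

All iterates are compared with the output $\bu$. Put $\bv=\G(\bu)$ and
\[
\phi(\bx)=g(\bx)-g(\bu)-\ip{\nabla g(\bu)}{\bx-\bu}.
\]
This function is convex, $L$-smooth and nonnegative, and $\phi(\bu)=0$. Define
\begin{equation}\label{eq:E}
E(\Lambda,\bw,\bz)=\Lambda\ip{\bw-\bv}{\bz-\bu}+\tfrac12\|\bw-\bv\|^2
=\tfrac12\|\bv-\bw+\Lambda(\bu-\bz)\|^2-\tfrac12\Lambda^2\|\bu-\bz\|^2 ,
\end{equation}
and let $E_k=E(\Lambda_k,\bw^k,\bz^k)$.

\begin{itemize}
\item \emph{Number of iterations.} Set
\[
P=\tau/\Lambda_0,\qquad Q=\sqrt{L/\Lambda_0},\qquad p_k=\tau\lambda_k/\Lambda_k^2,\qquad q_k=\sqrt{L\lambda_k\theta_k}/\Lambda_k .
\]
For any positive weights $\lambda_k$ we have
\[
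\frac{\Lambda_kp_k}{\Lambda_{k+1}}=\frac\tau{\Lambda_k}-\frac\tau{\Lambda_{k+1}},\qquad
\frac{\Lambda_kq_k}{\Lambda_{k+1}}=\frac{\sqrt L\,\lambda_k}{\Lambda_{k+1}\sqrt{\Lambda_{k+1}-\Lambda_0}}\le\int_{\Lambda_k}^{\Lambda_{k+1}}\frac{\sqrt L\,ds}{s\sqrt{s-\Lambda_0}} .
\]
The same integral over $(\Lambda_0,\infty)$ equals $\pi Q$. Hence
\begin{equation}\label{eq:sums}
\sum_k\frac{\Lambda_k}{\Lambda_{k+1}}p_k\le P,\qquad\sum_k\frac{\Lambda_k}{\Lambda_{k+1}}q_k\le\pi Q .
\end{equation}
Line~\ref{line:weight} says that $p_k+q_k^2=1$. Thus $p_k+q_k\ge1$, and
\[
1\le\frac{\Lambda_k}{\Lambda_{k+1}}(p_k+q_k)+\ln\frac{\Lambda_{k+1}}{\Lambda_k}.
\]
Summing shows that $\Lambda_k<\ell$ implies $k\le P+\pi Q+\ln(\ell/\Lambda_0)$. So the loop stops after some number $K$ of iterations, and the $K+1$ calls of each kind obey~\eqref{eq:count}. If $\rho\ge2\ell$, then $K=0$.

\item \emph{Denoiser inequality.} For any $\bz,\bxi$, cocoercivity applied to $\bh=\Hs(\bz)-\Hs(\bu)$ gives
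\begin{equation}\label{eq:H}
\ip{\Hs(\bz)-\Hs(\bu)}{\bxi-\bu}\ge\tfrac1{2\tau}\|\bh\|^2+\ip{\bh}{\bxi-\bz}\ge-\tfrac\tau2\|\bxi-\bz\|^2 .
\end{equation}

\item \emph{Gradient inequality.} Let $B\ge0$, $\lambda>0$ and $\theta=\lambda/(B+\lambda)$. For any $\bx,\bz,\bxi$, put $\by=(1-\theta)\bx+\theta\bz$ and $\bx^+=(1-\theta)\bx+\theta\bxi$. Smoothness, followed by convexity, gives
\begin{align*}
\phi(\bx^+)&\le\phi(\by)+\ip{\nabla\phi(\by)}{\bx^+-\by}+\tfrac12L\theta^2\|\bxi-\bz\|^2\\
&\le(1-\theta)\phi(\bx)+\theta\phi(\bu)+\theta\ip{\nabla\phi(\by)}{\bxi-\bu}+\tfrac12L\theta^2\|\bxi-\bz\|^2 .
\end{align*}
Multiplying by $B+\lambda$, we obtain
\begin{equation}\label{eq:N}
\lambda\ip{\nabla g(\by)-\nabla g(\bu)}{\bxi-\bu}\ge(B+\lambda)\phi(\bx^+)-B\phi(\bx)-\tfrac12L\lambda\theta\|\bxi-\bz\|^2 .
\end{equation}

\item \emph{One iteration.} The updates satisfy $\bw^{k+1}-\bw^k=-\Lambda_k(\bz^{k+1}-\bz^k)$ and
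\[
\Lambda_{k+1}(\bw^{k+1}-\bv)=\Lambda_k(\bw^k-\bv)+\lambda_k\big(\nabla g(\by^k)+\Hs(\bz^k)-\bv\big).
\]
In $E_{k+1}-E_k$ the terms containing $\bw^k-\bv$ therefore cancel, leaving
\[
E_{k+1}-E_k=\lambda_k\ip{\nabla g(\by^k)+\Hs(\bz^k)-\bv}{\bz^{k+1}-\bu}+\tfrac12\Lambda_k^2\|\bz^{k+1}-\bz^k\|^2 .
\]
Apply~\eqref{eq:H} and~\eqref{eq:N} with $\bxi=\bz^{k+1}$. Since $\Lambda_k^2=\tau\lambda_k+L\lambda_k\theta_k$, the squared terms cancel, and
\begin{equation}\label{eq:step}
E_{k+1}-E_k\ge B_{k+1}\phi(\bx^{k+1})-B_k\phi(\bx^k).
\end{equation}
As $B_0=0$ and $\phi\ge0$, it follows that $E_0\le E_K$.

\item \emph{Last step.} By the definition of $\bu$, we have $\bv-\bw^K+\Lambda_K(\bu-\bz^K)=\G(\bu)-\G(\bz^K)$. Since $\Lambda_K\ge\ell$, the second form of~\eqref{eq:E} gives $E_K\le0$. Hence $E_0\le0$, which is the first inequality in~\eqref{eq:cert}. If $\bx^*$ is the zero nearest to $\bx^0$, monotonicity gives $\ip{\bv}{\bx^0-\bu}\le\ip{\bv}{\bx^0-\bx^*}\le\|\bv\|R$. This proves the second.

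\item \emph{Fixed budget.} Since $\ln s\le2\sqrt s-2$ and $(\pi+2)\sqrt2<8$, the count~\eqref{eq:count} is at most $t(X^2+Y)$, where $X=\sqrt{2\tau/(t\rho)}$ and $Y=8\sqrt{\ell/\rho}/t$. The stated $\rho$ makes $X+Y=1$, so the count is at most $t$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:sep}}

Following the sliding principle~\cite{lanouyang,kovalev}, we replace each iteration by a \emph{block} during which one oracle value is frozen. We keep the initialization of DA-RED and the notation of Section~\ref{sec:p1}, with $\bu$ the output of the new method. We drop the index $k$ and write $\Lambda^+=\Lambda+\lambda$, $B=\Lambda-\Lambda_0$ and $\theta=\lambda/(B+\lambda)$. It suffices to secure~\eqref{eq:step} and $E_K\le0$ within the stated budgets.

\begin{itemize}
\item \emph{Block update.} Take weights $\omega_1,\dots,\omega_J>0$ with sum $1$, and vectors $\bv_j,\bxi_j$ with weighted means $\bar\bv,\bar\bxi$. Put
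\begin{equation}\label{eq:upd}
\be=\bar\bxi-\bz,\qquad\bd=\frac\lambda{\Lambda^+}(\bar\bv-\bw),\qquad\bw^+=\bw+\bd,\qquad\bz^+=\bz+\frac{\lambda\be-\bd}{\Lambda^+}.
\end{equation}
Then
\begin{equation}\label{eq:id}
E^+-E-\lambda\sum_j\omega_j\ip{\bv_j-\bv}{\bxi_j-\bu}
=\lambda\ip{\bd}{\be}-\tfrac12\|\bd\|^2-\lambda\sum_j\omega_j\ip{\bv_j-\bw}{\bxi_j-\bz}.
\end{equation}
Indeed, $\Lambda^+\bw^+=\Lambda\bw+\lambda\bar\bv$ and $\Lambda^+\bz^++\bw^+=\Lambda\bz+\bw+\lambda\bar\bxi$. So the left side, viewed as a polynomial in independent variables $(\bu,\bv)$, is constant. Its value at $(\bz,\bw)$ is the right side.

\item \emph{Inner recursion.} Let $a,b\ge0$ satisfy $\lambda(a+b)\le\Lambda^2$. Starting from $\bxi_0=\bz$, define $\bxi_j$ from $\bv_j$ by
\begin{equation}\label{eq:inner}
a(\bxi_j-\bxi_{j-1})+\omega_j\big[\bv_j-\bw+(b+\Lambda)(\bxi_j-\bz)\big]=\bm0 .
\end{equation}
Let $S=\sum_j\|\bxi_j-\bxi_{j-1}\|^2$ and $Z=a\|\bxi_J-\bz\|^2+(b+\Lambda)\|\be\|^2$. Pair~\eqref{eq:inner} with $\bxi_j-\bz$, sum, and use Jensen's inequality to get
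\[
-\sum_j\omega_j\ip{\bv_j-\bw}{\bxi_j-\bz}\ge\tfrac12\big(aS+Z+(b+\Lambda)\|\be\|^2\big).
\]
Summing~\eqref{eq:inner} itself gives $\bw-\bar\bv=a(\bxi_J-\bz)+(b+\Lambda)\be$. By Cauchy--Schwarz and $\lambda(a+b+\Lambda)\le\Lambda\Lambda^+$, we have $\|\bd\|^2\le\lambda\Lambda Z/\Lambda^+$. Young's inequality then yields
\[
\lambda\ip{\bd}{\be}-\tfrac12\|\bd\|^2\ge-\frac{\lambda\Lambda}2\|\be\|^2-\frac{\Lambda^+}{2\Lambda}\|\bd\|^2\ge-\frac\lambda2\big(\Lambda\|\be\|^2+Z\big).
\]
Substituting both estimates into~\eqref{eq:id}, we obtain
\begin{equation}\label{eq:block}
E^+-E\ge\lambda\sum_j\omega_j\ip{\bv_j-\bv}{\bxi_j-\bu}+\frac\lambda2\big(aS+b\|\be\|^2\big).
\end{equation}

\item \emph{Type I blocks (one denoiser call).} Take $\omega_j=2j/(J(J+1))$, $a=4L\theta/J^2$ and $b=\tau$. Let $\Omega_j=\sum_{i\le j}\omega_i$, $\vartheta_j=\lambda\omega_j/(B+\lambda\Omega_j)$ and $\bx_0=\bx$. Set
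\[
\bv_j=\nabla g\big((1-\vartheta_j)\bx_{j-1}+\vartheta_j\bxi_{j-1}\big)+\Hs(\bz),\qquad
\bx_j=(1-\vartheta_j)\bx_{j-1}+\vartheta_j\bxi_j,\qquad\bx^+=\bx_J .
\]
Apply~\eqref{eq:H} once with $\bxi=\bar\bxi$. Apply~\eqref{eq:N} at each inner step, with $(B+\lambda\Omega_{j-1},\lambda\omega_j)$ in place of $(B,\lambda)$. Since $L\omega_j\vartheta_j\le L\theta\omega_j^2/\Omega_j\le a$, the last term of~\eqref{eq:block} absorbs all the errors, and~\eqref{eq:step} follows. The condition $\lambda(a+b)\le\Lambda^2$ reads $p+4q^2/J^2\le1$.

\item \emph{Type II blocks (one gradient call).} Take $\omega_j=1/J$, $a=\tau/J$, $b=L\theta$, and
\[
\bv_j=\nabla g\big((1-\theta)\bx+\theta\bz\big)+\Hs(\bxi_{j-1}),\qquad\bx^+=(1-\theta)\bx+\theta\bar\bxi .
\]
Apply~\eqref{eq:H} at each inner step and~\eqref{eq:N} once with $\bxi=\bar\bxi$. Again~\eqref{eq:block} gives~\eqref{eq:step}. The condition now reads $p/J+q^2\le1$.

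\item \emph{Two schedules.} Fix $\eta\in(0,\frac12]$. All blocks will have $\lambda\le\eta\Lambda$, so~\eqref{eq:sums} gives $\sum p\le(1+\eta)P$ and $\sum q\le(1+\eta)\pi Q$. Both $p$ and $q$ increase continuously from $0$ with $\lambda$. Below, $O_\eta$ hides constants depending only on $\eta$.

Schedule I runs type I blocks while $\Lambda<4\tau$. It takes the largest $\lambda\le\eta\Lambda$ with $p\le1-\eta$, and $J=\lceil2q/\sqrt\eta\,\rceil$. At most $\frac{1+\eta}{1-\eta}P$ blocks have $p=1-\eta$. The others multiply $\Lambda$ by $1+\eta$, so there are $O_\eta(1+\ln(1+P))\le\eta P+O_\eta(1)$ of them. The gradient calls exceed the number of blocks by $O_\eta(Q)$.

Schedule II runs type II blocks while $\Lambda<\max\{2L,\Lambda_0/\eta\}$. It takes the largest $\lambda\le\eta\Lambda$ with $q^2\le\eta$, and $J=\lceil p/(1-\eta)\rceil$. There are $O_\eta(Q)$ blocks with $q^2=\eta$ and $O_\eta(1+\ln(1+Q))$ others. The denoiser calls exceed the number of blocks by at most $\frac{1+\eta}{1-\eta}P$.

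\item \emph{Last step.} Let $(\Lambda,\bw,\bz)$ be the final state. For schedules I and II respectively, define
\[
\F(\bx)=\nabla g(\bx)+\Hs(\bz)-\bw+\Lambda(\bx-\bz),\qquad
\F(\bx)=\nabla g(\bz)+\Hs(\bx)-\bw+\Lambda(\bx-\bz).
\]
Each has the same form as $\G$, and has a zero by strong monotonicity. In the first case $(L,\tau)$ becomes $(L+\Lambda,\Lambda)$, with the identity as denoiser. In the second it becomes $(\Lambda,\tau)$, with a known quadratic as data term. Let $\bu$ be the output of DA-RED for $\F$, started at $\bz$ with parameter $\Lambda/2$ in place of $\rho$. By~\eqref{eq:cert}, $\|\F(\bu)\|\le\frac\Lambda2\|\bu-\bz\|$. By the stopping rule, the frozen operator is $\frac\Lambda2$-Lipschitz. Hence $\|\bv-\bw+\Lambda(\bu-\bz)\|\le\Lambda\|\bu-\bz\|$, and $E_K\le0$ by~\eqref{eq:E}.

By~\eqref{eq:count}, this step costs one denoiser call and $O(1+Q)$ gradient calls in schedule I. In schedule II it costs one gradient call and at most $6\tau/\Lambda+O(1)\le6\eta P+O(1)$ denoiser calls.

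\item \emph{Totals.} Let $c_\eta=\frac{1+\eta}{1-\eta}+6\eta$. For some $C$ depending only on $\eta$, the costs are at most
\[
\begin{array}{l|cc}
&\text{calls to }\D&\text{calls to }\nabla g\\\hline
\text{schedule I}&c_\eta P+C&C(1+P+Q)\\
\text{schedule II}&c_\eta P+C(1+Q)&C(1+Q).
\end{array}
\]
Use schedule II if $C(1+Q)\le\eta P$, and schedule I otherwise. Either way there are at most $(c_\eta+\eta)P+C$ denoiser calls and $O_\eta(1+Q)$ gradient calls. Choose $\eta$ with $c_\eta+\eta\le1+\delta$, and recall that $P=2\tau/\rho$ and $Q=\sqrt{2L/\rho}$.\qed
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:pseudo}}

Replace $\tau$ by $M$ in line~\ref{line:weight} and $\ell$ by $L+M$ in the stopping rule. In each iteration compute $\by$ as before, and set
\[
\bxi_1=\bz-\frac{\lambda}{\Lambda\Lambda^+}\big(\nabla g(\by)+\Hs(\bz)-\bw\big),\qquad\bv_1=\nabla g(\by)+\Hs(\bxi_1),\qquad\bx^+=(1-\theta)\bx+\theta\bxi_1 .
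\]
Update $(\bw,\bz)$ by~\eqref{eq:upd} with $J=1$. The right side of~\eqref{eq:id} equals $\frac12\Lambda^2\|\be\|^2-\frac12\|\bd+\Lambda\be\|^2$, and $\bd+\Lambda\be=(\lambda/\Lambda^+)(\Hs(\bxi_1)-\Hs(\bz))$. Since $\lambda M\le\Lambda^2$, we have $(\lambda M/\Lambda^+)^2\le\lambda M$. That side is therefore at least $\frac12(\Lambda^2-\lambda M)\|\be\|^2=\frac12L\lambda\theta\|\be\|^2$. Monotonicity of $\Hs$ and~\eqref{eq:N} now give~\eqref{eq:step}. The count and the last step in Section~\ref{sec:p1} need only that $\G$ is monotone and $(L+M)$-Lipschitz, so they carry over.\qed

\subsection{Proof of Theorem~\ref{thm:gm}}

The lower bounds were proved in Section~\ref{sec:ex}. The notation below is local to this proof. Translate and rescale so that $\bm0$ is the nearest zero and $\|\bx^0\|=R=1$. Put $\alpha=\gamma\tau<1$, $\kappa=(1-\alpha)/\alpha$, and
\[
\bp_k=\nabla g(\bx^k)-\nabla g(\bm0),\quad\bh_k=\Hs(\bx^k)-\Hs(\bm0),\quad\phi_k=g(\bx^k)-g(\bm0)-\ip{\nabla g(\bm0)}{\bx^k}.
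\]
Then $\G_k:=\G(\bx^k)=\bp_k+\bh_k$. With $\Delta$ the forward difference at index $k$,
\begin{align}
\|\bx^k\|^2-\|\bx^{k+1}\|^2&=2\gamma\ip{\G_k}{\bx^k}-\gamma^2\|\G_k\|^2,\label{eq:e1}\\
\|\G_k\|^2-\|\G_{k+1}\|^2&=(2/\gamma)\ip{\Delta\G}{\Delta\bx}-\|\Delta\G\|^2 .\label{eq:e2}
\end{align}
By cocoercivity and $\gamma\ell<2$, both $\|\bx^k\|$ and $\|\G_k\|$ are nonincreasing.

\begin{itemize}
\item \emph{The gradient contribution telescopes.} Let $f_k=\phi_k+c\|\G_k\|^2$, with $c=\gamma/2$ in part (a) and $c=\gamma/(2-\gamma\ell)$ in part (b). We claim that
\begin{equation}\label{eq:tel}
\gamma\ip{\bp_k}{\G_k}\le f_k-f_{k+1}.
\end{equation}
By~\eqref{eq:breg}, cocoercivity of $\Hs$, and Cauchy--Schwarz,
\[
\Delta\phi+\gamma\ip{\bp_k}{\G_k}\le\ip{\Delta\G}{\Delta\bx}-\frac{\|\Delta\bp\|^2}{2L}-\frac{\|\Delta\bh\|^2}{2\tau}\le\ip{\Delta\G}{\Delta\bx}-\frac{\|\Delta\G\|^2}{2(L+\tau)} .
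\]
In part (a), this is at most $\gamma/2$ times~\eqref{eq:e2}. In part (b), use that~\eqref{eq:e2} is at least $(2/\gamma-\ell)\ip{\Delta\G}{\Delta\bx}$. This proves~\eqref{eq:tel}.

\item \emph{Part (a).} Here $0<\gamma L\le1-2\alpha$. Let $b_k=k/(1+\alpha k)$, so that
\[
(1-\alpha b_{k+1})^2\le\Delta b\le1/(1+\alpha).
\]
Consider $V_k=\|\bx^k\|^2+2\gamma b_kf_k$. By~\eqref{eq:breg} and cocoercivity, $\ip{\G_k}{\bx^k}\ge\phi_k+\|\bp_k\|^2/(2L)+\|\bh_k\|^2/(2\tau)$. Combine this with~\eqref{eq:e1} and~\eqref{eq:tel}, and discard $2\gamma(1-\Delta b)\phi_k\ge0$. This gives
\begin{align*}
\frac{V_k-V_{k+1}}{\gamma^2}&\ge\frac{\|\bp_k\|^2}{1-2\alpha}+\frac{\|\G_k-\bp_k\|^2}\alpha+2b_{k+1}\ip{\bp_k}{\G_k}-(1+\Delta b)\|\G_k\|^2\\
&\ge\big[\kappa-\nu(1-\alpha b_{k+1})^2-\Delta b\big]\|\G_k\|^2\ \ge\ \big[\kappa-(\nu+1)\Delta b\big]\|\G_k\|^2 ,
\end{align*}
where we minimized over $\bp_k$ and set $\nu=\frac{1-2\alpha}{\alpha(1-\alpha)}\in(0,\kappa]$. The last bracket is nonnegative, because $\kappa(1+\alpha)-\nu-1=\alpha^2/(1-\alpha)$. Sum over $k<t$, using $\|\G_k\|\ge\|\G_t\|$, $V_0=1$ and $V_t\ge\gamma^2b_t\|\G_t\|^2$. We obtain
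\[
1\ge\gamma^2(\kappa t-\nu b_t)\|\G_t\|^2\ge\gamma^2\kappa(t-b_t)\|\G_t\|^2=\frac{\gamma^2(1-\alpha)t^2}{1+\alpha t}\|\G_t\|^2,
\]
which is the claimed bound.

\item \emph{Part (b): rough estimates.} From now on, implied constants depend only on $L,\tau,\gamma$. Let $m_k=\ip{\G_k}{\bx^k}$. Then $\|\G_k\|^2\le\ell m_k$ and $0\le\phi_k\le\ip{\bp_k}{\bx^k}\le m_k$, so $f_k=O(m_k)$. Equation~\eqref{eq:e1} gives $\sum_km_k=O(1)$. Since $\|\G_k\|$ is nonincreasing, $m_t\le\|\G_t\|=O(t^{-1/2})$.

\item \emph{Part (b): two scalar recursions.} Let $s_k=\kappa\gamma^2\|\G_k\|^2$ and $r_k=\|\bx^k\|^2+2f_k/\tau$. We have $2\tau m_k\ge\|\bh_k\|^2\ge\|\G_k\|^2-2\ip{\bp_k}{\G_k}$. So~\eqref{eq:e1} and~\eqref{eq:tel} give
\begin{equation}\label{eq:r}
r_{k+1}\le r_k-s_k .
\end{equation}
Next let $\bq_k=\bh_k-\bp_k/\kappa=\G_k-\bp_k/(1-\alpha)$. Since $\gamma L/2\le1-\alpha$, cocoercivity of $\nabla g$ and $\Hs$ shows that~\eqref{eq:e2} is at least
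\[
\frac{\|\Delta\bp\|^2}{1-\alpha}+\frac{\|\Delta\bh\|^2}\alpha-\|\Delta\bp+\Delta\bh\|^2=\kappa\|\Delta\bq\|^2 .
\]
Thus, for any $\beta>0$,
\[
s_k-s_{k+1}\ge\|\kappa\gamma\Delta\bq\|^2\ge2\beta\kappa\gamma\ip{\Delta\bq}{\bx^{k+1}}-\beta^2r_{k+1}.
\]
Now $\ip{\Delta\bq}{\bx^{k+1}}=\Delta\ip{\bq}{\bx}+\gamma\ip{\bq_k}{\G_k}$, and~\eqref{eq:tel} gives $\gamma\ip{\bq_k}{\G_k}\ge\gamma\|\G_k\|^2+\Delta f/(1-\alpha)$. Consequently,
\begin{equation}\label{eq:s}
s_{k+1}\le(1-2\beta)s_k+\beta^2r_{k+1}-\beta\Delta\psi,\qquad
\psi_k:=2\kappa\gamma\Big(\ip{\bq_k}{\bx^k}+\frac{f_k}{1-\alpha}\Big)=O(m_k).
\end{equation}

\item \emph{Part (b): solving the recursions.} Let $t\ge4$. Since $\sum m_k=O(1)$, some $k_0\le\sqrt t$ has $m_{k_0}=O(t^{-1/2})$. Renumber so that $k_0$ becomes $0$ and $t$ becomes $T=t-k_0$. Then $r_0\le1+O(t^{-1/2})$ and $\psi_T=O(t^{-1/2})$. Take
\[
\beta=1/T,\qquad a(k)=k\eu^{\beta k},\qquad b(k)=(1-\beta k)\eu^{\beta k}.
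\]
On $[0,T]$ these functions are nonnegative, with $a'=2\beta a+b=O(1)$, $b'=-\beta^2a$, $a''=O(\beta)$ and $b''=O(\beta^2)$. By Taylor's theorem,
\[
(1-2\beta)a(k+1)-b(k)=a(k)+O(\beta),\qquad b(k+1)+\beta^2a(k+1)=b(k)+O(\beta^2).
\]
For $U_k=a(k)s_k+b(k)r_k$, inequalities~\eqref{eq:s} and~\eqref{eq:r} therefore give
\[
U_{k+1}\le U_k+O(\beta s_k+\beta^2)-\beta a(k+1)(\psi_{k+1}-\psi_k).
\]
Sum over $k<T$. The $O(\cdot)$ terms total $O(\beta)$, since $\sum s_k\le r_0$. After summation by parts, the last terms total
\[
-\eu\psi_T+\beta\sum_{k<T}\big(a(k+1)-a(k)\big)\psi_k=O(t^{-1/2}).
\]
Since $U_0=r_0$ and $U_T=\eu Ts_T$, we conclude that $\eu Ts_T\le1+O(t^{-1/2})$. Finally, $T\ge t-\sqrt t$ and $\kappa\gamma^2=\gamma(1-\gamma\tau)/\tau$, which gives the upper bound in (b).\qed
\end{itemize}

\end{document}
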